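# The Deep Parametric PDE Method at Polylogarithmic Network Size: Basket Options in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glau and Wunderlich proved that the deep parametric PDE method converges, without a rate and without control of the dimension. We prove a quantitative version for arithmetic basket options in the Black–Scholes model. One tanh network of size polynomial in the number of assets $d$ and in $\log(1/\varepsilon)$ has error at most $\varepsilon$ and loss at most $\varepsilon^2$, over all times, states and parameters. The result covers their parametrisation and, more generally, correlation matrices of bounded hierarchical rank under a no-hedge condition. Correlations need not decay, and the equation may degenerate. Neither hypothesis can be dropped unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. A stability estimate with sharp dependence on $d$ transfers the rate to minimisers of the loss.

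## 1 Introduction

Pricing a basket option for many maturities, asset prices and model parameters amounts to solving a family of parabolic PDEs in many variables. Glau and Wunderlich [1] train one neural network on the residuals of the entire family.

Their convergence result has two parts: some network has an arbitrarily small loss, and the squared $L^2$-error is at most a constant times the loss [1, Theorems 1 and 2]. Neither the size of the network nor the constant is estimated. The result also assumes a smooth domain and a boundary residual in $H^{1/2}$, whereas their computations use a hypercube and no boundary residual.

We make both parts quantitative for the option pricing problem. The required network size turns out to be polynomial in the dimension and in the number of correct digits, up to and including the kink of the payoff.

### 1.1 Literature Review

The analysis in [1] extends that of the deep Galerkin method [2]. Networks of size polynomial in $d$ and $1/\varepsilon$ are known for Black–Scholes prices [3] and for parametric families [4]. De Ryck and Mishra [5, 6] proved bounds of this type for residual losses with smooth initial data. Choi et al. [7] obtain a loss of order $1/N$ with $N$ neurons under Barron regularity. All these rates are algebraic.

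Faster rates are known in restricted settings. Elbrächter et al. [8] obtain size $O(d^{2+1/n}\varepsilon^{-1/n})$, for every $n$, for a maximum option on uncorrelated assets at fixed time and parameters. Gonon and Schwab [9] obtain size $O(|\log\varepsilon|^a)$ at positive maturities, but with $a$ of order $d$. Tensor methods exploit low-rank structure of characteristic functions numerically [10, 11]. We know of no published bound for arithmetic baskets that is polynomial in both $d$ and $\log(1/\varepsilon)$.

Our proof borrows several ideas. A Gaussian direction in which the basket is monotone is used in [12, 13]. Gubner [14] shifts a contour to evaluate the characteristic function of one lognormal variable. Our moment recursion is in the spirit of Barvinok's algorithm for low-rank permanents [15], applied to hierarchically semiseparable matrices [16]. We also use Filon quadrature, sinc approximation with a Gaussian multiplier [17], and the emulation of products by tanh neurons [18]. For losses sampled along diffusion paths, see [19].

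### 1.2 Main Contribution

- We construct networks of size $(Cd\kappa\log(1/\varepsilon))^{Ck}$ with small error and small loss (Theorem 1). Here $k$ is the hierarchical rank and $\kappa$ is the no-hedge constant. For the basket of [1] with non-negative correlations, $k=\kappa=1$.
- We prove stability on the hypercube with an $L^2$ boundary residual and the sharp factor $d$, without ellipticity (Theorem 2). Minimisers inherit the rate, also for a loss that needs no boundary data.
- We show that neither structural hypothesis can be omitted, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 3).

Section 2 gives the setting and the convergence theorems. The pricing formula behind them is derived in Section 3 and turned into a network in Section 4. Section 5 contains the hard examples, and Section 6 concludes.

## 2 The Deep Parametric PDE Method for Baskets

Let $\Omega=(x_{\min},x_{\max})^d$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. Fix a strike $K\in\mathbb R$ and bounds $\bar r,\bar\sigma>0$. Constants $C,c>0$ may change from line to line. They depend only on $T,K,\bar r,\bar\sigma,x_{\min},x_{\max}$.

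### 2.1 Multivariate Option Pricing

Let $W$ be a Brownian motion with correlation matrix $R=(\rho_{ij})$, possibly singular. For $|r|\le\bar r$ and $0\le\sigma_i\le\bar\sigma$, put $X^i_t=(r-\sigma_i^2/2)t+\sigma_iW^i_t$. Fix non-zero weights $w_i$ with $\sum_i|w_i|\le1$, and let $\varsigma_i$ be their signs. The price for the parameter $\mu$ is
$$u(t,x;\mu)=e^{-rt}\,\mathbb E\,g(x+X_t),\qquad g(x)=\Big(\sum_iw_ie^{x_i}-K\Big)_+ .$$
This includes calls, puts and spreads. In [1], $w_i=1/d$. The Black–Scholes operator is
$$\mathcal Dv=\partial_tv+rv-\sum_i\Big(r-\frac{\sigma_i^2}2\Big)\partial_{x_i}v-\frac12\sum_{i,j}\rho_{ij}\sigma_i\sigma_j\,\partial_{x_ix_j}v .$$

### 2.2 Parametrisation of the Problem

In [1] the correlations are products of neighbouring correlations,
$$\rho_{ij}=\hat\rho_i\cdots\hat\rho_{j-1},\qquad i<j. \tag{1}$$
We allow a matrix-valued version of this formula on a tree.

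Fix $1\le k\le d$ and a rooted binary tree with leaves $1,\dots,d$. Identify each node with its set of leaves $I$. Attach a vector $a_i=a_i^{\{i\}}\in\mathbb R^k$ to each leaf, and matrices $A_I,H_I\in\mathbb R^{k\times k}$ to each node. If $I$ has children $I',I''$, then for $i\in I'$ and $j\in I''$ set
$$\rho_{ij}=\rho_{ji}=(a_i^{I'})^\top H_I\,a_j^{I''},\qquad a_i^I=A_{I'}a_i^{I'},\qquad a_j^I=A_{I''}a_j^{I''}. \tag{2}$$
As usual, $\rho_{ii}=1$. The parameter $\mu$ consists of $r$, the $\sigma_i$ and the entries of $a_i,A_I,H_I$. We assume that these entries have modulus at most $d$.

Every correlation matrix whose blocks $(\rho_{ij})_{i\in I,j\notin I}$ have rank at most $k$ is of this form. It suffices to take the $a_i^I$ as the rows of an orthonormal basis of the column space of the block, padded with zeros.

The parameter domain $\mathcal P$ is any compact set of such $\mu$ on which $R$ is positive semi-definite and, for some $\kappa\ge1$,
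$$q^\top Rq\ge\kappa^{-1}|q|^2\qquad\text{whenever }\varsigma_iq_i\ge0\text{ for all }i. \tag{H}$$
We call (H) the no-hedge condition: positions with the signs of the basket cannot cancel each other's risk. It holds if $R\ge\kappa^{-1}\mathrm{Id}$. It holds with $\kappa=1$ if the weights are positive and the correlations are non-negative.

Three examples are covered.

- **The family of [1].** Take $k=1$ and nodes $I_l=\{1,\dots,l\}$ with children $I_{l-1}$ and $\{l\}$. Put $a_i=1$ and, for $l\ge2$, $H_{I_l}=A_{I_{l-1}}=\hat\rho_{l-1}$ and $A_{\{l\}}=1$. This gives (1). If $|\hat\rho_i|\le\bar\rho<1$, then $R^{-1}$ is tridiagonal with absolute row sums at most $(1+\bar\rho)/(1-\bar\rho)$, and this number serves as $\kappa$. Thus every parameter domain admitted in [1] is covered. For positive weights, so is the whole cube $\hat\rho\in[0,1]^{d-1}$, with $\kappa=1$.
- **Factor models.** Taking $A_I=H_I=\mathrm{Id}$ gives $\rho_{ij}=a_i\cdot a_j$ for $i\ne j$.
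- **Asian options.** The initial price of an arithmetic Asian option with dates $0<t_1<\dots<t_d\le t$ is obtained from (1). Take $\hat\rho_i=\sqrt{t_i/t_{i+1}}$, $\sigma_i=\sigma\sqrt{t_i/t}$ and $x_i=x-r(t-t_i)$.

### 2.3 Choice of the Loss Function

Let $\mu$ have any probability distribution on $\mathcal P$. In [1] it is uniform. Define
$$\mathcal L_{\rm int}(v)=\frac{\mathbb E_\mu\|\mathcal Dv\|^2_{L^2(Q)}}{|Q|},\qquad 
\mathcal L_{\rm ic}(v)=\frac{\mathbb E_\mu\|v(0,\cdot)-g\|^2_{L^2(\Omega)}}{|\Omega|},\qquad 
\mathcal L^s_{\rm bc}(v)=\frac{\mathbb E_\mu\|v-u\|^2_{H^s(\Sigma)}}{|\Sigma|},$$
and put $\mathcal L^s=\mathcal L_{\rm int}+\mathcal L_{\rm ic}+\mathcal L^s_{\rm bc}$ for $s\in\{0,1/2\}$. The space $H^{1/2}(\Sigma)$ carries the Hilbert interpolation norm, so
$$\|f\|_{L^2}^2\le\|f\|^2_{H^{1/2}}\le\|f\|_{L^2}\|f\|_{H^1}.$$
The loss analysed in [1] is $\mathcal L^{1/2}$, here with the exact price as boundary value.

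Since these boundary values are unknown in practice, we also consider
$$\mathcal L_{\rm free}(v)=\mathbb E\Big[(\mathcal Dv)(s,x+X_{t-s};\mu)^2+\big(v(0,x+X_t;\mu)-g(x+X_t)\big)^2\Big].$$
Here $(t,x)$ is uniform on $Q$ and $s$ is uniform on $(0,t)$, independently of $\mu$ and $W$. This loss uses only the operator and the payoff.

The error is $\mathcal E(v)=|Q|^{-1}\mathbb E_\mu\|v-u\|^2_{L^2(Q)}$.

### 2.4 Neural Networks

Each hidden layer applies $\tanh$ to an affine function of the previous layer and, as in [1], of the input. The output is an affine function of the last layer. We write $\mathcal N(N)$ for the networks with at most $N$ neurons whose weights and biases have modulus at most $e^N$. A network is bounded together with each of its derivatives.

Our networks are built from circuits. A *circuit* is a list of real values, each of which is an input, a constant, or the sum or product of two earlier values. It has *complexity* at most $N$ on a set of inputs if its length is at most $N$ and all its values have modulus at most $e^N$ there. Complex numbers are handled through their real and imaginary parts.

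### 2.5 Approximation Properties

We first show that a small network has a small loss, and then that a small loss implies a small error.

For $0<\delta\le1/3$, define the smoothed payoff
$$G(z)=\frac z2+\frac1\pi\int_\delta^{1/\delta}\frac{1-\cos\xi z}{\xi^2}\,d\xi .$$
Integrating over $(0,\infty)$ instead would give $z_+$. Hence $|G(z)-z_+|\le\delta(1+z^2)$ and $|G(z)|\le|z|$. Moreover $|G^{(j)}|\le C\delta^{1-j}$ for $j\ge1$, where the case $j=1$ is the boundedness of the sine integral.

With $t'=t+\delta^2$, put
$$U(t,y;\mu)=e^{-rt'}\,\mathbb E\,G\Big(\sum_iw_iy_ie^{X^i_{t'}}-K\Big).$$
The following proposition is proved in Sections 3 and 4.

**Proposition 1.** *Let $S\ge1$ and $\mathcal K=[0,T]\times[0,S]^d\times\mathcal P$. There is a network $V\in\mathcal N(N)$ with $N\le(Cd\kappa\log(S/\delta))^{Ck}$, reading its input only in the first layer, such that*
$$|\partial^\alpha_{t,y}(V-U)|\le\delta\quad\text{on }\mathcal K\text{ for all }|\alpha|\le2.$$

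**Theorem 1.** *Let $\mathcal P$ be as in Section 2.2 and $0<\varepsilon\le1/3$. There is a network $v\in\mathcal N(N)$ with*
$$N\le\big(Cd\kappa\log(1/\varepsilon)\big)^{Ck} \tag{3}$$
*such that $\mathcal L^{1/2}(v)\le\varepsilon^2$ and $|v-u|\le\varepsilon$ on $\overline Q\times\mathcal P$. Moreover,*
$$|v-u|+|\mathcal Dv|\le\varepsilon\,e^{7|x|_\infty}\quad\text{on }[0,T]\times\mathbb R^d\times\mathcal P. \tag{4}$$

*Proof.* The function $u_\delta(t,x;\mu)=U(t,e^x;\mu)$ is a time-shifted price for a smooth payoff. The bounds on $G$, together with $\mathbb E|e^{X^i_{t'}}-e^{X^i_t}|\le C\delta$, give
$$\mathcal Du_\delta=0,\qquad|u_\delta-u|\le C\delta e^{2|x|_\infty}. \tag{5}$$

Let the first layer compute
$$y_i(x_i)=\frac S2\Big(1+\tanh\frac{x_i-\log S}2\Big)=\frac{e^{x_i}}{1+e^{x_i}/S}\in(0,S),$$
and set $v(t,x;\mu)=V(t,y(x);\mu)$. From $y_i'=y_i-y_i^2/S$ we obtain, for $j=0,1,2$,
$$|y_i^{(j)}|\le e^{x_i},\qquad|y_i^{(j)}-e^{x_i}|\le4e^{2x_i}/S .$$
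Write $W_{t'}=\sqrt{t'}Z$ in law and differentiate under the expectation. This gives $|\partial^\alpha_{t,y}U|\le C\delta^{-C}(1+|y|_\infty)^3$ for $|\alpha|\le3$. The chain rule and the mean value theorem now yield, for $|\alpha|\le2$,
$$|\partial_{t,x}^\alpha(v-u_\delta)|\le C\big(\delta+d\,\delta^{-C}S^{-1}\big)e^{7|x|_\infty}\le C\delta e^{7|x|_\infty}, \tag{6}$$
where $S$ is chosen as a sufficiently large fixed power of $d/\delta$. By (5) and (6), the left side of (4) is at most $Cd^2\delta e^{7|x|_\infty}$. This also bounds the interior and initial residuals.

It remains to bound the boundary residual. We divide all norms on $\Sigma$ by $|\Sigma|^{1/2}$. Since $|G'|\le C$, on $\Sigma$ we have
$$|u_\delta|+|\nabla_xu_\delta|\le C,\qquad|\partial_tu_\delta|\le C(t+\delta^2)^{-1/2}.$$
Hence $\|u_\delta\|_{H^1}\le C\sqrt{\log(1/\delta)}\le C\delta^{-1/2}$. Interpolation with (5) gives $\|u_\delta-u_{\delta/2}\|_{H^{1/2}}\le C\delta^{1/4}$. Summing over $\delta,\delta/2,\dots$ gives $\|u_\delta-u\|_{H^{1/2}}\le C\delta^{1/4}$. By (6), $\|v-u_\delta\|_{H^1}\le C\sqrt d\,\delta$.

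All claims follow with $\delta=(\varepsilon/(Cd))^4$. ∎

The stability estimate needs neither (2) nor (H).

**Theorem 2.** *Every $v$ that is smooth on $\overline Q\times\mathcal P$ satisfies*
$$\mathcal E(v)\le C\big(\mathcal L_{\rm int}(v)+\mathcal L_{\rm ic}(v)+d\,\mathcal L^0_{\rm bc}(v)\big).$$
*Uniformly over the models of Section 2.1, the factor $d$ cannot be replaced by $o(d)$. Every network also satisfies $\mathcal E(v)\le C\mathcal L_{\rm free}(v)$.*

*Proof.* Fix $\mu$, put $f=v-u_\delta$, and let $\vartheta$ be the exit time of $x+X$ from $\Omega$. Itô's formula and the Cauchy–Schwarz inequality give
$$f(t,x)^2\le C\,\mathbb E\Big[f(0,x+X_t)^21_{\vartheta>t}+\int_0^{t\wedge\vartheta}(\mathcal Dv)(t-s,x+X_s)^2ds+f(t-\vartheta,x+X_\vartheta)^21_{\vartheta\le t}\Big].$$
Fix the path of $X$ and integrate over $(t,x)\in Q$. By translation invariance, the first two terms contribute at most $T\|f(0,\cdot)\|^2_{L^2(\Omega)}+T\|\mathcal Dv\|^2_{L^2(Q)}$.

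Split the third term according to the exit face $F$, normal to the $i$-th axis, say. On this part, $\vartheta$ equals the hitting time of the hyperplane containing $F$, which depends on $x$ only through $x_i$. For fixed $x_i$, the map from the remaining variables to $(t-\vartheta,x+X_\vartheta)$ is a translation. The integral over these variables is therefore at most $\|f\|^2_{L^2((0,T)\times F)}$.

The values of $x_i$ from which the hyperplane is reached by time $T$ form a set of length at most $\sup_{s\le T}|X^i_s|$. This has expectation at most $C$. Summing over the faces, we find
$$\|f\|^2_{L^2(Q)}\le C\big(\|\mathcal Dv\|^2_{L^2(Q)}+\|f(0,\cdot)\|^2_{L^2(\Omega)}+\|f\|^2_{L^2(\Sigma)}\big).$$
Let $\delta\to0$, average over $\mu$, and use $|\Sigma|/|Q|=2d/(x_{\max}-x_{\min})$.

For sharpness, take $r=0$, $\sigma_1=\bar\sigma$ and $\sigma_2=\dots=\sigma_d=0$. Let
$$f(t,x)=\mathbb P(x_1+X^1_t>x_{\max}+1)\,\phi(x_2,\dots,x_d),$$
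where $\phi\ne0$ is smooth and compactly supported in the open cube. Then $\mathcal Df=0$ and $f(0,\cdot)=0$, while $\|f\|_{L^2(Q)}/\|f\|_{L^2(\Sigma)}$ does not depend on $d$. Take $v=u_\delta+f$ and let $\delta\to0$.

For a network, Itô's formula without stopping gives
$$(v-u)(t,x)=e^{-rt}\,\mathbb E\,(v(0,\cdot)-g)(x+X_t)+\int_0^te^{-r(t-s)}\,\mathbb E\,(\mathcal Dv)(s,x+X_{t-s})\,ds .$$
The last claim follows by the Cauchy–Schwarz inequality. ∎

**Corollary.** *Let $N$ be at least the right side of (3), and let $\mathcal J$ be one of $\mathcal L^{1/2}$, $\mathcal L^0$ and $\mathcal L_{\rm free}$. If $\hat v$ minimises $\mathcal J$ over $\mathcal N(N)$ up to $\varepsilon^2$, then $\mathcal E(\hat v)\le Cd\varepsilon^2$.*

*Proof.* The network of Theorem 1 has $\mathcal L^0\le\mathcal L^{1/2}\le\varepsilon^2$. By (4) and $\mathbb Ee^{14|X_t|_\infty}\le Cd$, it has $\mathcal L_{\rm free}\le Cd\varepsilon^2$. Apply Theorem 2 to $\hat v$. ∎

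In terms of the network size, the error bound is $Cd\exp(-cN^{c/k}/(d\kappa))$.

## 3 Details Regarding the Pricing Formula

Let $Z\sim N(0,R)$, and put
$$\tau_i=\sigma_i\sqrt{t'},\qquad s_i=w_iy_ie^{(r-\sigma_i^2/2)t'},\qquad B(z)=\sum_is_ie^{\tau_iz_i},\qquad\varphi(\xi)=\mathbb Ee^{\mathrm i\xi B(Z)} .$$
By the definition of $G$,
$$e^{rt'}U=\frac12\Big(e^{rt'}\sum_iw_iy_i-K\Big)+\frac{\delta^{-1}-\delta}\pi-\frac1\pi\operatorname{Re}\int_\delta^{1/\delta}e^{-\mathrm i\xi K}\varphi(\xi)\,\frac{d\xi}{\xi^2}. \tag{7}$$

The frequencies reach $1/\delta$, so the integrals in $Z$ and in $\xi$ both oscillate strongly. One complex shift of $Z$ deals with both. It makes the integrand bounded in a strip around each real axis, and it confines the basket to a cone.

Throughout, $c_0=(1+\bar\sigma\sqrt{T+1})^{-1}$, so that $c_0\tau_i\le1$. We put $b=c_0/(5\sqrt{d\kappa})$.

### 3.1 A Complex Shift

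**Lemma 1.** *A circuit of complexity at most $(2d\kappa)^C$ on $\mathcal P$ computes vectors $\lambda(\mu)$ and $h=R\lambda$ such that*
$$b\le\varsigma_ih_i\le c_0,\qquad\lambda^\top R\lambda\le1,\qquad|\lambda|_\infty\le(2d\kappa)^C .$$

*Proof.* Compute $R$ from (2). Write $\varsigma_i\varsigma_j\rho_{ij}=e_i\cdot e_j$ with unit vectors $e_i$, and put $\beta=\sqrt{d\kappa}$. By (H), the point $q$ of their convex hull nearest to the origin has $|q|\ge1/\beta$. It satisfies $e_i\cdot q\ge|q|^2$ for all $i$. Hence the convex function
$$f(\theta)=\tfrac12\sum_i(2-e_i\cdot\theta)_+^2$$
vanishes at $\theta_*=2q/|q|^2$, and $|\theta_*|\le2\beta$. Its gradient is $d$-Lipschitz.

Run gradient descent from $\theta_0=0$:
$$\theta_{j+1}=\theta_j+\frac1d\sum_i(2-e_i\cdot\theta_j)_+\,e_i .$$
For a convex function with $d$-Lipschitz gradient, this step is non-expansive and $f(\theta_n)-f(\theta_*)\le d|\theta_*|^2/(2n)$; see [20]. Thus $|\theta_j|\le4\beta$ for all $j$. For $n=\lceil16d\beta^2\rceil$ we have $f(\theta_n)\le1/8$, so $e_i\cdot\theta_n\ge3/2$.

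Replace $z\mapsto(2-z)_+$ by a polynomial with error at most $1/(2n)$ on $[-5\beta,5\beta]$. By Jackson's theorem, degree $Cn\beta$ suffices, and the coefficients are at most $e^{Cn\beta}$. By non-expansiveness and induction, the $j$-th iterate changes by at most $j/(2n)$. The new final iterate $\theta$ therefore satisfies $e_i\cdot\theta\ge1$ and $|\theta|\le5\beta$.

The iteration can be run on the coefficients of $\theta=\sum_i\alpha_ie_i$, using only $R$. These satisfy $|\alpha_i|\le Cn\beta$. Set $\lambda_i=b\varsigma_i\alpha_i$. Then $\varsigma_ih_i=b\,e_i\cdot\theta$ and $\lambda^\top R\lambda=b^2|\theta|^2$. ∎

**Lemma 2.** *For $\xi\ge0$,*
$$\varphi(\xi)=e^{\lambda^\top R\lambda/2}\,\mathbb E\big[e^{-\mathrm i\lambda\cdot Z}e^{\mathrm i\xi B(Z+\mathrm ih)}\big]. \tag{8}$$
*Moreover, $\operatorname{Im}B(z+\mathrm ih)\ge0$ for all $z\in\mathbb R^d$. If $|z|_\infty\le\varrho$, then*
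$$|B(z+\mathrm ih)-B_0|\le M\operatorname{Im}B(z+\mathrm ih), \tag{9}$$
*where $B_0=B(-\varrho,\dots,-\varrho)$ and $M=(2+4\varrho)/b$.*

*Proof.* For real $\omega$, a Gaussian change of measure gives
$$\varphi(\xi)=\mathbb E\exp\big(-\omega\lambda\cdot Z-\tfrac12\omega^2\lambda^\top R\lambda+\mathrm i\xi B(Z+\omega h)\big).$$
If $0\le\operatorname{Im}\omega\le1$, every term of $B(Z+\omega h)$ has non-negative imaginary part, because $s_ih_i\ge0$ and $\tau_i|h_i|\le1$. The right side is therefore continuous on this strip and holomorphic inside it. It is constant on the real axis, hence on the whole strip by reflection. Taking $\omega=\mathrm i$ proves (8).

For (9), the $i$-th term of $B(z+\mathrm ih)$ has imaginary part
$$|s_i|e^{\tau_iz_i}\sin(\tau_i|h_i|)\ge\tfrac b2\,\tau_i|s_i|e^{\tau_iz_i}.$$
Its distance from the $i$-th term of $B_0$ is
$$|s_i|e^{\tau_iz_i}\big|e^{\mathrm i\tau_ih_i}-e^{-\tau_i(z_i+\varrho)}\big|\le(1+2\varrho)\,\tau_i|s_i|e^{\tau_iz_i}.$$
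Sum over $i$. ∎

### 3.2 Evaluating the Characteristic Function

The integrand in (8) is a product of univariate functions. We replace these by polynomials and then integrate exactly. Let $\gamma$ be the standard Gaussian measure on $\mathbb R$.

**Lemma 3.** *Let $n\ge2$ and $1\le p\le n$. There are at most $n^C$ real nodes $z_\nu$ with $|z_\nu|\le C\sqrt{pn}$, and polynomials $\ell_\nu$ of degree at most $n^C$ with coefficients bounded by $e^{n^C}$, such that*
$$\Big\|f-\sum_\nu f(z_\nu)\ell_\nu\Big\|_{L^p(\gamma)}\le e^{-n}\sup_{|\operatorname{Im}z|\le1/n}|f(z)|$$
*for every $f$ holomorphic near this closed strip.*

*Proof.* Assume that the supremum is $1$. For a large constant $C_1$, let $\Delta=1/(C_1n^2)$, $z_\nu=\nu\Delta$ and $z_*=\sqrt{C_1pn}$. Put
$$E(z)=\frac{\sin(\pi z/\Delta)}{\pi z/\Delta}\,e^{-z^2}.$$
For real $z$ outside the grid, apply the residue theorem on the strip to
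$$\omega\mapsto\frac{\sin(\pi z/\Delta)\,f(\omega)\,e^{-(\omega-z)^2}}{(\omega-z)\sin(\pi\omega/\Delta)} .$$
This gives, by continuity for all real $z$,
$$\Big|f(z)-\sum_{\nu\in\mathbb Z}f(z_\nu)E(z-z_\nu)\Big|\le Cn\,e^{-\pi C_1n}.$$

Keep only the nodes with $|z_\nu|\le2z_*$. The omitted sum is at most $C\Delta^{-1}e^{-z_*^2}$ for $|z|\le z_*$, and at most $C\Delta^{-1}$ everywhere. Its $L^p(\gamma)$-norm is thus at most $C\Delta^{-1}e^{-C_1n/2}$.

Next, $E(z)=\mathbb Ee^{\mathrm izY}$, where $Y$ is the sum of a uniform variable on $[-\pi/\Delta,\pi/\Delta]$ and an independent $N(0,2)$ variable. Define
$$\ell_\nu(z)=\mathbb E\Big[1_{|Y|\le2\pi/\Delta}\,e^{-\mathrm iz_\nu Y}\sum_{j<m}\frac{(\mathrm izY)^j}{j!}\Big],\qquad m=\lceil p(4\pi e/\Delta)^2\rceil .$$
Since $\|z^m\|_{L^p(\gamma)}\le(mp)^{m/2}$, Taylor's formula gives
$$\|E(\cdot-z_\nu)-\ell_\nu\|_{L^p(\gamma)}\le2e^{-\pi^2/(4\Delta^2)}+2^{-m}.$$
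There are at most $5z_*/\Delta$ nodes, so for large $C_1$ the errors sum to at most $e^{-n}$. The coefficients of $\ell_\nu$ are at most $e^{2\pi/\Delta}$. ∎

**Lemma 4.** *Let $m\ge\max(d,2)$, and let $p_1,\dots,p_d$ be polynomials of degree at most $m$ with coefficients bounded by $e^m$. A circuit of complexity at most $m^{Ck}$ computes $\mathbb E\prod_ip_i(Z_i)$ exactly from $\mu$ and these coefficients.*

*Proof.* For a node $I$ and $\theta\in\mathbb R^k$, put
$$F_I(\theta)=\mathbb E\prod_{i\in I}p_i(Z_i+a_i^I\cdot\theta).$$
We need $F_{\{1,\dots,d\}}(0)$. At a leaf, $F_I$ is computed from univariate Gaussian moments.

Every polynomial $p$ satisfies $\mathbb Ep(z+Z)=\exp(\frac12\sum_{i,j}\rho_{ij}\partial_i\partial_j)\,p(z)$. Let $I$ have children $I',I''$. By (2), the part of the exponent that couples them is
$$\Big(\sum_{i\in I'}a_i^{I'}\partial_i\Big)^{\!\top}H_I\Big(\sum_{j\in I''}a_j^{I''}\partial_j\Big).$$
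The chain rule therefore gives
$$F_I(\theta)=\exp\big(\nabla_{\theta'}^\top H_I\nabla_{\theta''}\big)\big[F_{I'}(\theta')F_{I''}(\theta'')\big]\Big|_{\theta'=A_{I'}^\top\theta,\ \theta''=A_{I''}^\top\theta}.$$

All polynomials here have degree at most $dm$ in at most $2k$ variables, and the exponential series terminates. Each node thus costs at most $m^{Ck}$ operations on coefficients.

The $\ell^1$-norm of the coefficients is submultiplicative. Differentiation and substitution increase it by a factor of at most $m^{Cdm}$ per node. The same bounds hold for all partial sums. Since there are fewer than $2d$ nodes, all values are at most $e^{m^C}$. ∎

From now on, $L$ is an integer with
$$L\ge L_0=\big(Cd\kappa\log(S/\delta)\big)^C,$$
where $C$ is sufficiently large. In particular, $d$, $1/b$ and $|\lambda|_\infty$ are at most $L$.

The factors in (8) are
$$f_i(z)=\exp\big(-\mathrm i\lambda_iz+\mathrm i\xi s_ie^{\tau_i(z+\mathrm ih_i)}\big).$$
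For $|\operatorname{Im}z|\le b$ we have $0\le\varsigma_i\tau_i(\operatorname{Im}z+h_i)\le2<\pi$. Hence $|f_i|\le e^L$ on this strip, and $|f_i|\le1$ on the real axis, for every $\xi\ge0$.

Apply Lemma 3 with $n=4L$ and $p=d$. The polynomials $p_i=\sum_\nu f_i(z_\nu)\ell_\nu$ satisfy $\|f_i-p_i\|_{L^d(\gamma)}\le e^{-3L}$. Define
$$\tilde\varphi(\xi)=e^{\lambda^\top R\lambda/2}\,\mathbb E\prod_ip_i(Z_i).$$
Hölder's inequality, which holds whatever the correlations, gives
$$|\tilde\varphi(\xi)-\varphi(\xi)|\le e^{1/2}\big((1+e^{-3L})^d-1\big)\le4de^{-3L}. \tag{10}$$

### 3.3 Integrating over the Frequencies

Take $\varrho=3\sqrt L$ in Lemma 2, and put $n=5L$. Divide $[\delta,1/\delta]$ geometrically into intervals $J=[a,a+|J|]$ with $|J|\le a/(2M)$. At most $CM\log(1/\delta)\le L^C$ intervals are needed, and $\sum_J|J|a^{-2}\le C/\delta$.

On each $J$ we interpolate
$$\chi(\xi)=\xi^{-2}e^{-\mathrm i\xi B_0}\varphi(\xi)$$
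at $n$ Chebyshev nodes, whose Lebesgue constant is at most $n$. By (8), $\chi(\xi)$ is the expectation of $\xi^{-2}e^{\mathrm i\xi\zeta}$, where $\zeta=B(Z+\mathrm ih)-B_0$, times a factor of modulus at most $e^{1/2}$ that does not depend on $\xi$.

Suppose that $|Z|_\infty\le\varrho$. By (9), $\operatorname{Im}(\xi\zeta)\ge0$ for all complex $\xi$ within distance $a/M$ of $J$. On this set, $|\xi^{-2}e^{\mathrm i\xi\zeta}|\le4a^{-2}$. By Cauchy's estimate, the interpolation error of this function is at most
$$4a^{-2}(M|J|/a)^n\le4a^{-2}2^{-n}.$$
The complementary event has probability at most $2de^{-\varrho^2/2}$. On it we still have $\operatorname{Im}\zeta\ge0$, so the error is at most $(n+1)a^{-2}$.

Let $\chi_J$ be the interpolant formed with $\tilde\varphi$ in place of $\varphi$. Together with (10), the preceding bounds give $|\chi-\chi_J|\le CdL\,a^{-2}e^{-3L}$ on $J$. Define $U_L$ by replacing the integral in (7) with
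$$\sum_J\int_Je^{\mathrm i\xi(B_0-K)}\chi_J(\xi)\,d\xi . \tag{11}$$
Then
$$|U_L-U|\le CdL\,\delta^{-1}e^{-3L}\le e^{-2L}\quad\text{on }\mathcal K. \tag{12}$$

## 4 Implementation by a Network

We now turn $U_L$ into a polynomial and then into a network. We keep track of the degree, since it will give us control of the derivatives.

### 4.1 Circuits and Networks

Consider a circuit of complexity at most $N$. Suppose that at each step all values are perturbed by complex numbers of modulus at most $\eta\le e^{-3N^2}$. An error bound between $\eta$ and $1$ grows by a factor of at most $4e^N$ per step. Therefore
$$\text{no value changes by more than }e^{3N^2}\eta. \tag{13}$$

**Lemma 5.** *Let $p$ be computed by a circuit of complexity at most $N$ on $\mathcal K$. There is $V\in\mathcal N(CN^2)$, reading its input only in the first layer, with $|\partial^\alpha(V-p)|\le e^{-N}$ on $\mathcal K$ for $|\alpha|\le2$.*

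*Proof.* For complex $z$ with $|\eta z|\le1/2$,
$$\frac{\tanh\eta z}\eta=z+O(\eta^2|z|^3),\qquad\frac{\tanh(1+\eta z)+\tanh(1-\eta z)-2\tanh1}{\eta^2\tanh''(1)}=z^2+O(\eta^2|z|^4).$$
A product is a difference of two squares. Use one layer for each step of the circuit, and carry the earlier values forward by the first formula. This takes $CN^2$ neurons.

By (13), the exact values are at most $e^{N+1}$ on the complex polydisc of radius $e^{-3N^2}$ about any point of $\mathcal K$. Applying (13) again on this polydisc shows that $V$ is holomorphic there and that $|V-p|\le e^{CN^2}\eta^2$, provided this bound is small.

Choose $\eta=e^{-C_2N^2}$ with $C_2$ large, and apply Cauchy's estimate. The weights are at most $e^{CN^2}$. ∎

### 4.2 Elementary Functions

*Exponentials.* Let $A$ be a scalar or a matrix with $\|A\|\le M_*$ and $\|e^{\theta A}\|\le V_*$ for $0\le\theta\le1$, where $M_*\ge1$. Put $q=\lceil\log_2M_*\rceil$. The Taylor polynomial of degree $m$ of $e^{A/2^q}$ equals $e^{A/2^q}(\mathrm{Id}+E)$, where $E$ commutes with $A$ and $\|E\|\le6\cdot2^{-m}$.

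Squaring it $q$ times approximates $e^A$ within $24V_*M_*2^{-m}$, provided that $12M_*2^{-m}\le1$. This takes $O(m+q)$ products. The intermediate results are at most $CV_*$, and the degree is at most $2M_*m$.

*The square root.* For $t'\in[\delta^2,T+1]$, iterate $\theta\mapsto\theta(3-t'\theta^2)/2$ from $\theta=(T+1)^{-1/2}$. The quantity $z=\sqrt{t'}\,\theta$ starts in $[c\delta,1]$ and follows $z\mapsto z(3-z^2)/2$. It stays in $[0,1]$ and grows by a factor of at least $11/8$ while $z\le1/2$. In each step, $1-z$ is replaced by at most $\frac32(1-z)^2$.

After $C\log(m/\delta)$ steps, $t'\theta$ therefore approximates $\sqrt{t'}$ within $2^{-m}$. Its degree is at most $(m/\delta)^C$.

*Oscillatory moments.* Rescale each $J$ to $[0,1]$. Up to the factor $|J|e^{\mathrm ia(B_0-K)}$, the integral in (11) becomes a linear combination of
$$\int_0^1\theta^je^{\mathrm i\omega\theta}\,d\theta,\qquad j<n,\quad\omega=|J|(B_0-K).$$
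The coefficients are obtained from the nodal values by a fixed matrix with entries at most $e^{Cn}$.

The functions $\theta^je^{\mathrm i\omega\theta}$ and their primitives solve a linear system of ODEs with matrix $A=\mathrm i\omega\operatorname{diag}(\mathrm{Id}_n,0)+A_0$, where $A_0$ is constant and $\|A_0\|\le n$. The moments are thus entries of $e^A$. Since the first summand is skew-Hermitian, $\|e^{\theta A}\|\le e^n$ for $0\le\theta\le1$.

### 4.3 Proof of Proposition 1

By Lemmas 1, 3 and 4, $U_L$ is evaluated by circuits of total complexity at most $L^{Ck}$ and three successive rounds of elementary functions:

1. the square root $\sqrt{t'}$;
2. the exponentials $e^{\pm rt'}$, $e^{(r-\sigma_i^2/2)t'}$, $e^{-\tau_i\varrho}$, $e^{\tau_i(z_\nu+\mathrm ih_i)}$ and $e^{\lambda^\top R\lambda/2}$;
3. the exponentials $f_i(z_\nu)$ and $e^{-\mathrm i\xi B_0}$ at the frequency nodes, the factors $e^{\mathrm ia(B_0-K)}$, and the matrix exponentials above.

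There are at most $L^C$ such evaluations. Since $|z_\nu|\le C\sqrt{dL}$, every exponential satisfies the assumptions of Section 4.2 with
$$M_*=CS\delta^{-1}e^{C\sqrt{dL}},\qquad V_*=e^{CL}.$$

Duhamel's formula gives $\|e^{\theta(A+E)}-e^{\theta A}\|\le V_*(e^{V_*\|E\|}-1)$ for $0\le\theta\le1$. By this and (13), each of the boundedly many stages amplifies small errors by at most $\exp(L^{Ck})$.

Replace the elementary functions by the polynomials of Section 4.2, with $m=L^{C_3k}$ and $C_3$ large. By (12), we obtain a real polynomial $P_L(t,y,\mu)$, computed with complexity at most $L^{Ck}$, such that
$$|P_L-U|\le e^{-L}\quad\text{on }\mathcal K.$$

The vectors $\lambda$ and $h$ depend only on $\mu$, and the output of Lemma 4 is linear in each $p_i$. The degree of $P_L$ in $(t,y)$ is therefore at most
$$Cd\,(M_*m)^2(m/\delta)^C\le\exp\Big(C\big(\log(dS/\delta)+\sqrt{dL}+k\log L\big)\Big)\le e^{L/10}.$$
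The last step uses $k\le d$ and $L\ge L_0$.

Markov's inequality states that $\|p'\|_\infty\le2(\deg p)^2\|p\|_\infty/\ell$ on an interval of length $\ell$. Apply it to $P_{L+1}-P_L$ in the variables $(t,y)$, for fixed $\mu$. For $|\alpha|\le2$ it gives
$$|\partial^\alpha_{t,y}(P_{L+1}-P_L)|\le Ce^{4L/10}e^{-L}\quad\text{on }\mathcal K.$$
This holds for every $L\ge L_0$, and $P_L\to U$ uniformly. Summing over $L$, we obtain
$$|\partial^\alpha_{t,y}(P_L-U)|\le Ce^{-L/2}\quad\text{on }\mathcal K.$$
Take $L=\lceil L_0\rceil$ and apply Lemma 5 to $P_L$ with $N=L^{Ck}$. ∎

## 5 Hard Examples

We now remove the two hypotheses in turn. In this section, $T=K=\bar\sigma=1$ and $r=0$.

**Theorem 3.** *Consider either of the following families.*

- *(a) The weights are $w_i=1/d$, all $\sigma_i=1$, and $R\ge\frac14\mathrm{Id}$ is any correlation matrix with non-negative entries. It is parametrised with $k=d$, coordinate vectors $a_i$, $A_I=\mathrm{Id}$ and $H_I=R$. Here (H) holds with $\kappa=1$.*
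- *(b) The weights are $w_i=(-1)^i/d$, $\sigma_i\in[0,1]$, and $R$ is given by (1) with $\hat\rho_i\in[0,1]$. Here $k=1$.*

*Suppose that for all $d$ and $\varepsilon$, some $v\in\mathcal N(N)$, with $N$ polynomial in $d$ and $\log(1/\varepsilon)$, satisfies $|v-u|\le\varepsilon e^{7|x|_\infty}$ for all times, states and parameters of the family. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Each layer of a network in $\mathcal N(N)$ amplifies errors by at most the exponential of a polynomial in $N$ and $d$. Rounding weights and intermediate values to polynomially many bits therefore gives a Boolean circuit of polynomial size. It follows that, for any fixed $C$, prices at $|x|_\infty\le d^C$ can be computed within $e^{-d^C}$ by Boolean circuits of size polynomial in $d$. We use such prices to solve an NP-complete problem.

*(a) Cliques.* Let $(\Gamma_{ij})$ be the adjacency matrix of a graph on $d$ vertices, and let $2\le m\le d$. For $0\le\alpha\le1/(4d)$ and $i\ne j$, set
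$$\rho_{ij}=\tfrac12+\log(1+\alpha\Gamma_{ij}).$$
Then $R\ge\frac12\mathbf 1\mathbf 1^\top+\frac14\mathrm{Id}$. The variable $Y=\frac1d\sum_ie^{Z_i-1/2}$ has the moments
$$\mathbb EY^m=d^{-m}\sum_{i_1,\dots,i_m}\ \prod_{j<l}e^{\rho_{i_ji_l}}\le e^{m^2/2}.$$
This is a polynomial in $\alpha$ of degree at most $q=\binom m2$. The coefficient of $\alpha^q$ is $d^{-m}e^{q/2}m!$ times the number of $m$-cliques. A finite difference at $q+1$ equidistant values of $\alpha$ therefore detects a clique, provided that the moments are known within $e^{-d^C}$.

To compute the moments, let
$$\psi(z)=e^{-mz}u(1,z\mathbf 1)=e^{-mz}\,\mathbb E(e^zY-1)_+.$$
By Fubini's theorem,
$$\int_{\mathbb R}e^{-\mathrm i\omega z}\psi(z)\,dz=\frac{\mathbb EY^{m+\mathrm i\omega}}{(m+\mathrm i\omega)(m-1+\mathrm i\omega)} .$$
The variable $\log Y$ has an independent $N(0,1/2)$ summand, so the right side has modulus at most $e^{m^2/2-\omega^2/4}$. Also $(y-1)_+\le y^{m\pm1}$ for $y>0$, which gives $\psi(z)\le e^{(m+1)^2/2-|z|}$.

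By Poisson summation, the trapezoidal rule with step $d^{-C'}$ on $|z|\le d^{C'}$ computes $\int\psi=\mathbb EY^m/(m(m-1))$ to the required accuracy, for a large constant $C'$. It uses polynomially many prices.

*(b) Subset sums.* Let $b_0,b_1,\dots,b_n$ be integers in $[0,2^n)$. It is NP-complete to decide whether some subset of $b_1,\dots,b_n$ sums to $b_0$, since any instance can be padded with zeros. With independent standard normal variables $Z_j$, put
$$\phi(z)=\frac1{1+e^{-13nz}},\qquad Y=\sum_{j=1}^nb_j\phi(Z_j)-b_0,\qquad\eta=e^{-10n}.$$
Consider the butterfly price $\Pi=\mathbb E(1-|Y|/\eta)_+$.

If a suitable subset exists, require $Z_j\ge1$ on it and $Z_j\le-1$ off it. This event has probability at least $e^{-2n}$, and on it $|Y|\le4^ne^{-13n}\le\eta/2$. Hence $\Pi\ge e^{-2n}/2$.

If no such subset exists, then $|Y|<\eta$ forces some $j$ with $b_j\ge1$ to have $\phi(Z_j)$ at distance at least $4^{-n}/2$ from $\{0,1\}$. Otherwise rounding would produce a solution. Since $\phi'=13n\phi(1-\phi)$, the density of $b_j\phi(Z_j)$ is at most $4^n$ in that range. Conditioning on the other variables gives
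$$\Pi\le2n\eta4^n\le e^{-2n}/4.$$
It therefore suffices to know $\mathbb E(Y+l\eta)_+$, for $l=-1,0,1$, within $e^{-20n}$.

We have $|\phi|\le1$ for $|\operatorname{Im}z|\le1/(13n)$. By Lemma 3, after taking real parts, $\phi$ is within $e^{-40n}$ in $L^1(\gamma)$ of a real polynomial of degree at most $n^C$ with coefficients at most $e^{n^C}$. Replacing its argument $z$ by $(e^{\tau z}-1)/\tau$, with $0<\tau\le1$, changes it by at most $\tau e^{n^{C'}}$ in $L^1(\gamma)$.

Choose $\log(1/\tau)$ as a large power of $n$. We obtain an approximation of $\phi$ within $e^{-30n}$ by
$$\sum_{q=0}^mc_qe^{q\tau z},\qquad m\le n^{C''},\quad|c_q|\le e^{n^{C''}},\quad m\tau\le1 .$$
These data depend only on $n$.

Now form $n$ independent groups of perfectly correlated assets, using $\hat\rho_i\in\{0,1\}$. Each group contains one long and one short asset for each volatility $q\tau$. Every required coefficient is a difference of two numbers that are at least $1$ and have polynomially bounded logarithms. Constants are supplied by $q=0$.

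Thus, for log-prices of polynomial size computable from the instance and the $c_q$, the terminal basket value is within $4^ne^{-30n}$ of $Y+l\eta+1$ in $L^1$. Three call prices with strike $1$ decide the instance. ∎

Part (a) also constrains the exponent in (3). If $Ck$ could be replaced by $o(k/\log k)$, the clique problem on $d$ vertices would have circuits of size $2^{o(d)}$. This would contradict the non-uniform version of the exponential time hypothesis [21].

## 6 Conclusions

For the basket options of [1], and for a wider class that includes factor models and Asian options, the deep parametric PDE method needs a network of size only polynomial in $d$ and $\log(1/\varepsilon)$. One network serves all maturities and parameters, and every near-minimiser of the loss attains the corresponding mean-square accuracy.

The results concern the Black–Scholes model and deep networks, whereas the qualitative theorem of [1] treats general parabolic operators and one hidden layer. As in [1], we assume that the continuous loss is minimised; sampling and training errors are not analysed. The constant in the exponent of (3) is large and has not been optimised, and only the logarithms of the weights are polynomially bounded. Theorem 3(b) uses weights of both signs, so it remains open whether (H) is needed for baskets with positive weights.
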